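# Sequential Reinforcement Learning with Random Signal Order and the Apportionment of Synonyms

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shearer's Model D, two agents speak and hear without feedback, and each considers its signals one at a time in a random order. We ask how the signals end up divided among the meanings. We assume that every order has positive probability and that a hearer uses its own speaking rule as the likelihood in Bayes' theorem. When orders are uniformly random, an agent almost surely divides its $M$ signals by the D'Hondt rule for parliamentary seats, with its meaning probabilities as votes, provided the $M+1$ largest D'Hondt quotients are distinct. With $N$ signals and $N$ meanings of distinct probabilities, such an agent learns an optimal system with probability 1 if $p_{\max}<2p_{\min}$ and with probability 0 if $p_{\max}>2p_{\min}$. For a larger family of orders favoring short signals, we prove almost sure convergence and, for generic meaning probabilities, find all possible limits. Finally, in $N\times N$ games with $N\ge3$, there are order distributions arbitrarily close to uniform under which, for an open set of meaning probabilities, the pair of agents almost surely fails to converge.

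**Keywords:** Signaling Games; Reinforcement Learning; Synonymy; Apportionment; Stochastic Approximation

## Introduction

A language has a limited stock of short words and many things to say. Signaling games (Lewis, 1969) are a simple setting in which to ask how learning allocates the stock. Under the usual reinforcement rule, each meaning has an urn of signals, and a signal that is understood gains a ball (Skyrms, 2010). With two equiprobable meanings and two signals this leads to perfect communication (Argiento, Pemantle, Skyrms, & Volkov, 2009). In larger games it need not.

Shearer (2025) reverses the urns. In his sequential reinforcement learning (SRL), each signal has an urn of meanings. A speaker tries the signals in turn and uses the first whose urn produces the intended meaning. An early signal that has acquired a meaning thus keeps later signals from acquiring it. His Model C applies this rule to two agents who alternately speak and hear, with no external reward. His Model D lets each agent draw a new order of signals at every utterance. He reports from simulations that Model D can reach a signaling system, and that the outcome depends on the parameters.

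Once the order is random, every signal sometimes comes first. A signal may then be used more often as a second word for a common meaning than as the only word for a rare one. This raises our question: **how many signals does each meaning receive?** For uniformly random orders, and barring ties, the answer is a rule from electoral law.

### Earlier work on synonyms and convergence

Under the usual reinforcement rule, many patterns of synonymy have positive probability in the same game (Hu, Skyrms, & Tarrès, 2011), and synonyms are very persistent in simulations (Lipowska & Lipowski, 2022). The closest result for SRL is due to Wechsler, Shearer, and Erk (2025). They prove that a single urn, reinforced by use, is captured by the most probable meaning when there is one. This corresponds to $M=1$ in our Theorem 3. We know of no earlier theorem for Model D.

We will treat the signals as players in a congestion game. Duffy and Hopkins (2005) show that reinforcement learners sort into pure strategies in market entry games. Kleinberg, Piliouras, and Tardos (2009) obtain pure limits for multiplicative updates in almost all congestion games. Neither result applies directly here. Our games have many strategies and a special payoff structure, and the learning rates are driven by a second learning agent. Techniques that we borrow are credited in the appendix.

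## Model D: speaking and hearing with a random order

There are $N$ meanings $i$ and $M$ signals $j$. We describe one agent and put hats on the quantities of its partner. The agent has meaning probabilities $p_i>0$ and a distribution $\nu$ on orders of the signals. **Throughout, every order has positive probability for both agents.** We write $k\prec j$ when $k$ comes before $j$.

Urn $j$ holds $c_{ij}$ balls of meaning $i$, starting from arbitrary positive values. Put $C_j=\sum_i c_{ij}$ and $x_{ij}=c_{ij}/C_j$, and let $\mathbf x^n$ be the matrix of proportions after $n$ utterances. The agents take turns speaking.

**Speaking** The speaker draws a meaning $i$ from $p$ and, independently, an order from $\nu$. It samples the urns in that order, with replacement, until it draws a ball $i$. It sends that urn's signal and adds a ball $i$ to the urn. If no draw matches, it is silent and nothing changes. Define

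$$f_{ij}(\mathbf x)=p_i\,\mathbb E_\nu\prod_{k\prec j}(1-x_{ik}),\qquad S_j(\mathbf x)=\sum_i x_{ij}f_{ij}(\mathbf x).$$

The speaker means $i$ and sends $j$ with probability $x_{ij}f_{ij}$, so it sends $j$ with probability $S_j$.

**Hearing** An agent who hears $j$ draws a guess from its posterior and adds that ball to its own urn $j$. Shearer describes this step in words. We take the prior to be the hearer's meaning distribution and the likelihood to be its own speaking rule, averaged over its orders. The guess is then $i$ with probability $x_{ij}f_{ij}/S_j$.

In either role, given the history $\mathcal F_n$,

$$\mathbb P(\text{ball } i \text{ is added to urn } j\mid\mathcal F_n)=\rho_j\,\frac{x_{ij}f_{ij}}{S_j},\tag{1}$$

where $\rho_j=S_j$ when the agent speaks and $\rho_j=\hat S_j$ when it hears.

**A game among the signals** Regard signal $j$ as a player who earns $f_{ij}$ by choosing meaning $i$. We call $\mathbf x$ an *equilibrium* if $f_{ij}\le S_j$ for all $i,j$. Equality then holds wherever $x_{ij}>0$.

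A *lexicon* is a map $\sigma$ from signals to meanings, identified with the matrix having $x_{\sigma(j)j}=1$. It is *stable* if $f_{\sigma(j)j}>f_{ij}$ for all $j$ and all $i\ne\sigma(j)$. When $M=N$, we call a bijective lexicon *optimal*. Two agents with the same optimal lexicon communicate perfectly.

Let $\pi_j(A)$ be the probability that $j$ precedes every signal in $A$, and put $\pi_{jk}=\pi_j(\{k\})$. At a lexicon, $f_{ij}=p_i\pi_j(A)$, where $A$ is the set of other signals meaning $i$. We call an agent *generic* if

$$p_i\pi_j(A)\ne p_{i'}\pi_j(B)$$

whenever $i\ne i'$ and $A,B$ are disjoint sets not containing $j$. For each $\nu$, this excludes finitely many hyperplanes of vectors $p$.

**Length orders** Shearer suggests that simpler signals may be considered earlier. Here is a random version of that idea. Give signal $j$ a length $\ell_j>0$ and an independent retrieval time with distribution function $t^{\ell_j}$ on $[0,1]$. For integer lengths, this is the time needed to recall all $\ell_j$ segments when each arrives at an independent uniform time. Signals are considered as they are retrieved, so

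$$\pi_{jk}=\frac{\ell_k}{\ell_j+\ell_k}.$$

We call such a $\nu$ a *length order*. Equal lengths give the *uniform order*. In cooperative game theory, these distributions define the weighted Shapley values (Owen, 1972).

### Two signals: a synonym or a new word

With two signals, every $\nu$ is a length order. Take two meanings, with $p_1>p_2$ and $\ell_1\le\ell_2$. Comparing payoffs gives three possible stable lexicons:

| Meanings of signals 1 and 2 | Stable exactly when |
|---|---|
| 1, 2 | $p_1/p_2<1+\ell_2/\ell_1$ |
| 2, 1 | $p_1/p_2<1+\ell_1/\ell_2$ |
| 1, 1 | $p_1/p_2>1+\ell_2/\ell_1$ |

Theorems 1 and 2 turn this table into a description of two agents with these parameters. Strictly between the two thresholds, they almost surely learn the same optimal lexicon. Below the lower threshold, they may learn opposite ones. Above the upper threshold, both end with two synonyms and no word for meaning 2.

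## Theoretical Results for Model D

Formal statements and proofs are in the appendix.

**Convergence** Suppose both agents have length orders, possibly different ones. Then both converge almost surely (Theorem 2). If they are generic, the limit is a pair of stable lexicons, and every such pair has positive probability (Theorem 1). Stability depends only on an agent's own $p$ and $\nu$. In this setting a partner cannot add or remove a possible outcome, and agreement is certain only when the agents have the same unique stable lexicon.

**Apportionment** The D'Hondt, or Jefferson, rule divides $M$ seats among parties with vote shares $p_i$ (Balinski & Young, 1982). It lists the quotients

$$p_i,\quad p_i/2,\quad p_i/3,\ \ldots\qquad(i=1,\ldots,N)$$

and awards a seat for each of the $M$ largest. Suppose both agents have the uniform order. If an agent's $M+1$ largest quotients are distinct, it almost surely divides its signals in exactly this way (Theorem 3). Chance and the initial counts affect only which signals go to which meaning.

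For example, Shearer's Figure 1 shows Model C reaching an optimal system with probabilities $(.50,.30,.20)$ and $(.55,.30,.15)$. With three signals, both vectors have the apportionment $(2,1,0)$. If these agents shuffle their signals uniformly, each almost surely ends with two words for the first meaning and none for the third.

The loss persists in large vocabularies. Let $M=N$ and $p_i\propto i^{-s}$ with $0<s<1$. For all but countably many $s$, the quotients are distinct. Meaning $m$ then receives a word exactly when at most $N$ quotients are at least $p_m$. The number of such quotients is

$$\sum_{k\ge1}\lfloor mk^{-1/s}\rfloor\sim\zeta(1/s)\,m,$$

where $\zeta$ is the Riemann zeta function. So the fraction of meanings with a word tends to $1/\zeta(1/s)$ as $N\to\infty$.

Unequal lengths can prevent this loss, and Corollary 1 gives the threshold at which an optimal lexicon becomes possible. Equal meaning probabilities also prevent it, but they do not produce agreement. With uniform orders and unbiased initial urns, two agents in the equiprobable $N\times N$ game learn optimal lexicons that coincide with probability exactly $1/N!$ (Corollary 2).

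**Failure to converge** Let $M=N\ge3$. Suppose an agent usually shuffles uniformly, but with probability $\varepsilon\in(0,1)$ reads a fixed cyclic list from a uniformly random starting point. However small $\varepsilon$ is, there is an open set of meaning probabilities for which the pair of agents almost surely has no limit (Theorem 4).

## Conclusion

Randomizing the order in SRL leaves only partial inhibition between signals. Under uniform orders and without ties, what remains is proportional representation: common meanings collect synonyms, and sufficiently rare meanings go unnamed. Under length orders, each generic agent settles on a lexicon that is stable for its own parameters, whether or not the other agent shares it.

We have not determined the probabilities of the different stable lexicons outside the symmetric case. We also leave open which order distributions, beyond length orders, guarantee convergence.

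## Appendix: Model D theorems and proofs

We omit the time index when it is clear and write $\Delta$ for a one-step increment. Three observations are used throughout.

(i) Since $f_{ij}\ge p_i\,\nu(j\text{ is first})$, there is a constant $\kappa>0$ with $\kappa\le S_j,\rho_j\le1$.

(ii) The martingale $C_j^n-\sum_{m<n}\rho_j^m$ has bounded increments, so it is almost surely $o(n)$. Hence $\kappa n/2\le C_j^n\le n+C_j^0$ for all large $n$. Also, $C_j-\hat C_j$ is constant.

(iii) Adding a ball $i'$ to urn $j$ changes $x_{ij}$ by $(\mathbf 1_{i=i'}-x_{ij})/(C_j+1)$. By (1),

$$\mathbb E[\Delta x_{ij}\mid\mathcal F_n]=\gamma_j\,x_{ij}(f_{ij}-S_j),\qquad \gamma_j=\frac{\rho_j}{S_j(C_j+1)}.\tag{2}$$

The first lemma is a standard kind of urn estimate; compare Beggs (2005) and Hopkins and Posch (2005).

**Lemma 1** *Almost surely,*

$$\log c_{ij}^n=\sum_{m<n}\frac{\rho_j^m}{C_j^m}\frac{f_{ij}^m}{S_j^m}+O(1),\qquad \log C_j^n=\sum_{m<n}\frac{\rho_j^m}{C_j^m}+O(1).$$

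*Proof:* The sum $\sum_{m<n}\Delta c_{ij}^m/c_{ij}^m$ differs from $\log c_{ij}^n$ by a bounded amount. By (1), its compensator is the first sum in the statement. Its squared increments total at most $\sum_{r\ge0}(c_{ij}^0+r)^{-2}$. The compensated sum is therefore a martingale bounded in $L^2$, and it converges. The same argument applies to $C_j$. ■

The second lemma adapts the nonconvergence method of Pemantle (1990); see also Raimond and Tarrès (2023). We prove a version that excludes a whole neighborhood of limits, because we do not assume that equilibria are isolated.

**Lemma 2** *Let $h$ be a smooth vector field near $z^*\in\mathbb R^d$ with $h(z^*)=0$, and put $A=Dh(z^*)$. Split $\mathbb R^d=E^u\oplus E^{cs}$ according to the eigenvalues of $A$ with positive and nonpositive real part. Let $Q$ be the projection onto $E^u$ along $E^{cs}$. Let $Z_m$ be adapted to a filtration $\mathcal G_m$. Suppose there are constants $K,b>0$ such that, for $m\ge m_0$ and $Z_m$ in a fixed neighborhood of $z^*$,*

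$$|\Delta Z_m|\le\frac Km,\qquad \Big|\mathbb E[\Delta Z_m\mid\mathcal G_m]-\frac{h(Z_m)}m\Big|\le\frac K{m^2},\qquad \mathbb E\big[|Q\Delta Z_m|^2\mid\mathcal G_m\big]\ge\frac b{m^2}.$$

*Then $z^*$ has an open neighborhood $\mathcal N$ such that, almost surely, $Z_m$ does not converge to a zero of $h$ in $\mathcal N$.*

*Proof:* Take $z^*=0$.

**Step 1: A transverse coordinate.** The center-stable manifold theorem (Kelley, 1967) gives a $C^2$ map $\varphi:E^{cs}\to E^u$ near $0$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that $h$ is tangent to its graph. Put $\eta(z)=Qz-\varphi(z-Qz)$, so that $D\eta(0)=Q$.

The $C^1$ function $D\eta\,h$ vanishes where $\eta=0$. Integrating its derivative in the $E^u$ direction gives

$$D\eta(z)h(z)=B(z)\eta(z),$$

where $B$ is continuous and $B(0)=A|_{E^u}$. Choose an inner product on $E^u$ with $\langle Ay,y\rangle>0$ for $y\ne0$. On a small ball $\mathcal N$, every $B(z)$ has the same property. In particular, $\eta$ vanishes at every zero of $h$ in $\mathcal N$.

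Write $\eta_m=\eta(Z_m)$. Shrink $\mathcal N$ and adjust $K,b$. For large $m$ and $Z_m\in\mathcal N$, Taylor's formula gives

$$|\Delta\eta_m|\le\frac Km,\qquad \Big|\mathbb E[\Delta\eta_m\mid\mathcal G_m]-\frac{B(Z_m)\eta_m}{m}\Big|\le\frac K{m^2},\qquad \mathbb E\big[|\Delta\eta_m|^2\mid\mathcal G_m\big]\ge\frac b{m^2}.$$

Shrink $\mathcal N$ again so that $|\eta|\le b/(4K)$ on it. Expanding the square, and then using convexity of the norm, we get

$$\mathbb E\big[|\eta_{m+1}|^2-|\eta_m|^2\mid\mathcal G_m\big]\ge\frac b{2m^2},\qquad \mathbb E\big[|\eta_{m+1}|-|\eta_m|\mid\mathcal G_m\big]\ge-\frac K{m^2}.\tag{3}$$

**Step 2: The process moves off the graph.** Fix a large $n$ with $Z_n\in\mathcal N$, and put $r=\sqrt{b/(16n)}$. Starting from time $n$, let $\tau$ be the first exit from $\mathcal N$, and let $\tau'$ be the first time that $|\eta_m|\ge r$.

If $\tau'>n$, then $|\eta_m|\le r+K/n\le2r$ up to time $\tau\wedge\tau'$. Optional stopping and (3) give

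$$\frac b{4n}=4r^2\ \ge\ \frac b{2n}\,\mathbb P(\tau\wedge\tau'=\infty\mid\mathcal G_n).$$

In all cases, then, $\tau\wedge\tau'$ is finite with conditional probability at least $1/2$.

**Step 3: It may never return.** On $\{\tau'<\tau\}$, the second part of (3) gives

$$|\eta_{m\wedge\tau}|\ge r-2K/n+L_m\ge r/2+L_m\qquad(m\ge\tau').$$

Here $L$ is a martingale started from $0$ at time $\tau'$, with total variance at most $2K^2/n$. By Cantelli's inequality, $L_\infty>-r/2$ with conditional probability at least $\beta=b/(b+128K^2)$. In that case, either $\tau<\infty$ or $\eta_m\not\to0$.

Let $H$ be the event that $Z_m\in\mathcal N$ for all $m\ge m_1$ and $\eta_m\to0$. We have shown that $\mathbb P(H\mid\mathcal G_n)\le1-\beta/2$ for all large $n$. Lévy's zero-one law gives $\mathbb P(H)=0$. A union over $m_1$ completes the proof. ■

Call a signal *ambiguous* at $\mathbf x$ if its column has at least two positive entries. Call $\mathbf x$ *separated* if no two ambiguous signals have positive weight on a common meaning.

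**Theorem 1** *For any meaning probabilities and order distributions allowed in Model D above:*

*a) Almost surely, if an agent's proportions converge, their limit is an equilibrium for that agent.*

*b) Almost surely, if both agents' proportions converge, both limits are separated, and the limit of a generic agent is a stable lexicon.*

*c) Each stable lexicon of an agent is its limit with positive probability. Each pair of stable lexicons, one for each agent, is their joint limit with positive probability.*

*Proof:* **Step 1: Part a).** Suppose $\mathbf x^n\to\mathbf x$. By (ii), $\log C_j^n\sim\log n$. Lemma 1 then gives

$$\frac{\log x_{ij}^n}{\log n}\to\frac{f_{ij}(\mathbf x)}{S_j(\mathbf x)}-1.$$

The left side is never positive, so $f_{ij}(\mathbf x)\le S_j(\mathbf x)$.

**Step 2: The joint process.** Group the utterances into rounds of two, and put $\mathcal G_m=\mathcal F_{2m}$. Let $Z_m=(\mathbf x^{2m},\hat{\mathbf x}^{2m},\mathbf u)$, where $u_j=C_j^{2m}/m$. We work in the affine space where all columns sum to 1.

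While $\mathbf u$ lies in a compact subset of $(0,\infty)^M$, each utterance moves the proportions by $O(1/m)$. By (ii) and (2), the first two bounds in Lemma 2 hold for the field

$$h_{x_{ij}}=\frac{S_j+\hat S_j}{u_jS_j}\,x_{ij}(f_{ij}-S_j),\qquad h_{u_j}=S_j+\hat S_j-u_j,$$

with the corresponding formula for $h_{\hat x_{ij}}$. By (i), this field is smooth near each state, including boundary states. If both agents converge, then $u_j\to S_j+\hat S_j$ by (ii). By part a), $Z_m$ then converges to a zero of $h$.

Fix a zero $z^*=(\mathbf x,\hat{\mathbf x},\mathbf u)$ at which $\mathbf x$ is an equilibrium that is not separated. We verify the third bound of Lemma 2 at $z^*$.

**Step 3: An unstable eigenvalue.** We adapt the trace argument of Kleinberg et al. (2009). The factor $x_{ij}(f_{ij}-S_j)$ vanishes at $z^*$. Hence the $\mathbf x$-component of $A=Dh(z^*)$ depends only on the variation of $\mathbf x$. Call this diagonal block $A_1$.

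Let $F$ be the space of matrices with zero column sums that vanish wherever $x_{ij}=0$. Write $\mathbf x_j$ for column $j$, and put $\Sigma_j=\operatorname{diag}(\mathbf x_j)-\mathbf x_j\mathbf x_j^{\mathsf T}$. For $k\ne j$, let $G^{jk}$ be the diagonal matrix with entries

$$g_i^{jk}=-\frac{\partial f_{ij}}{\partial x_{ik}}=p_i\,\mathbb E_\nu\Big[\mathbf 1_{k\prec j}\prod_{l\prec j,\ l\ne k}(1-x_{il})\Big].$$

These entries are positive, since an order can begin with $k,j$.

The payoff $f_{ij}$ does not involve column $j$, and it equals $S_j$ on the support of that column. For $\mathbf v\in F$, differentiation therefore gives

$$(A_1\mathbf v)_j=-\frac1{S_j}\,\Sigma_j\sum_{k\ne j}G^{jk}\mathbf v_k.$$

The right side defines a linear map $J$ on all $N\times M$ matrices, with range in $F$. Its diagonal blocks vanish, so $\operatorname{tr}J=0$. Moreover,

$$\operatorname{tr}J^2=\sum_{j\ne k}\frac1{S_jS_k}\sum_{i,i'}\Sigma_j(i,i')\,\Sigma_k(i,i')\,g_{i'}^{jk}\,g_i^{kj}.$$

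Each $\Sigma_j$ is nonnegative on the diagonal and nonpositive off it, so every term is nonnegative. Two ambiguous signals $j,k$ share a meaning $i$, and the corresponding term with $i'=i$ is positive. Thus $\operatorname{tr}J^2>0$.

The eigenvalues of $J$ sum to zero and are not all purely imaginary. One of them therefore has positive real part. Since $J$ has range in $F$, this is also an eigenvalue of $A_1|_F$.

**Step 4: Noise in an unstable direction.** The space $F$ is spanned by differences of matrix units $\mathbf v=\mathbf e_{ij}-\mathbf e_{i'j}$ with $x_{ij},x_{i'j}>0$. By Step 3, one such $\mathbf v$ lies outside the center-stable space of $A_1$. Projection onto the $\mathbf x$-component intertwines $A$ with $A_1$, so it maps $E^{cs}$ into that space. Hence $Q(\mathbf v,0,0)\ne0$.

Choose $i''$ with $\hat x_{i''j}>0$, and consider two outcomes of a round. In both, signal $j$ is sent twice and the partner adds two balls $i''$. The agent adds two balls $i$ in the first outcome and two balls $i'$ in the second.

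Near $z^*$, both outcomes have probability bounded below. Their values of $\Delta Z_m$ differ by $2(\mathbf v,0,0)/(C_j+2)$. At least one of them therefore has $|Q\Delta Z_m|$ bounded below by a constant times $1/m$. This is the third bound.

**Step 5: Part b).** Lemma 2 gives a neighborhood of each $z^*$ fixed in Step 2. Countably many of these neighborhoods cover all such points. So, almost surely on joint convergence, the agent's limit is separated. The same argument applies to the partner.

Now let $j$ be ambiguous at a separated equilibrium, with weight on $i$ and $i'$. Every other signal has weight 0 or 1 on each of these meanings. The equality $f_{ij}=f_{i'j}$ is then one of those excluded for a generic agent. So a generic agent's limit is a lexicon, and genericity makes its equilibrium inequalities strict.

**Step 6: Part c).** Given stable lexicons $\sigma,\hat\sigma$, put

$$W=\sum_j(1-x_{\sigma(j)j})+\sum_j(1-\hat x_{\hat\sigma(j)j}).$$

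Choose $\varepsilon,\delta>0$ so that $W\le\varepsilon$ implies $f_{\sigma(j)j}\ge f_{ij}+\delta$ for all $j$ and $i\ne\sigma(j)$, and likewise for the partner. By (2), $W$ is a supermartingale while $W\le\varepsilon$.

At each utterance, every combination of signal, intended meaning and guess has positive probability. A long enough run of utterances that cycles through the signals and agrees with $\sigma$ and $\hat\sigma$ makes $W<\varepsilon/2$. By the maximal inequality, $W$ then stays at most $\varepsilon$ forever with probability at least $1/2$.

On that event, Lemma 1 gives $\log(c_{\sigma(j)j}/c_{ij})\to\infty$ for $i\ne\sigma(j)$, and likewise for the partner. For the statement about one agent, omit the second sum from $W$. ■

**Theorem 2** *If an agent has a length order, its proportions converge almost surely, whatever the parameters of its partner.*

*Proof:* **Step 1: A potential.** Put

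$$\Phi(\mathbf x)=\sum_ip_i\int_0^1\Big[1-\prod_k\big(1-x_{ik}t^{\ell_k}\big)\Big]\frac{dt}t.$$

This is the weighted potential of Hart and Mas-Colell (1989) for our game. With unit lengths it is the potential of Rosenthal (1973). Conditioning on the retrieval time of $j$ gives

$$f_{ij}=p_i\int_0^1\ell_jt^{\ell_j-1}\prod_{k\ne j}\big(1-x_{ik}t^{\ell_k}\big)\,dt=\ell_j\,\frac{\partial\Phi}{\partial x_{ij}}.$$

The polynomial $\Phi$ is affine in each column, and an utterance changes at most one column. So (2) gives exactly

$$\mathbb E[\Delta\Phi\mid\mathcal F_n]=\sum_j\frac{\gamma_j}{\ell_j}\sum_ix_{ij}(f_{ij}-S_j)^2\ \ge\ \frac{D_n}{Kn},\qquad D_n=\sum_{i,j}x_{ij}(f_{ij}-S_j)^2,\tag{4}$$

for a constant $K$ and all $n\ge1$. Thus $\Phi^n=\Phi(\mathbf x^n)$ is a bounded submartingale, with a limit $\Phi^\infty$. From here on, $K$ may change from line to line and may depend on the sample path.

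**Step 2: The noise is summable.** Let $L^n$ be the martingale part of $\Phi^n$. The increments of $\mathbf x$ and $\Phi$ are at most a constant times $1/\min_jC_j^n$. This bound is $\mathcal F_n$-measurable and almost surely $O(1/n)$.

A martingale converges almost surely on the event that its conditional variances are summable. Hence the martingale part of $\mathbf x^n$ converges, and so does $\sum_nn^{1/3}\Delta L^n$. Summation by parts gives $L^\infty-L^n=O(n^{-1/3})$.

Put $R_n=D_n+n^{-1/3}$ and $T_n=\sum_{m\ge n}R_m/m$. Summing (4), we find

$$T_n\le K|\Phi^\infty-\Phi^n|+Kn^{-1/3}.\tag{5}$$

**Step 3: A gradient inequality.** We use the inequality of Łojasiewicz (1965), as Tadić (2015) does for stochastic gradient search. If $\Psi$ is real analytic near $\xi_0$, then $|\Psi-\Psi(\xi_0)|^\theta\le K|\nabla\Psi|$ near $\xi_0$, for some $K$ and some $\theta\in[1/2,1)$.

Substitute $x_{ij}=\xi_{ij}^2$. This makes $\Phi$ an analytic function on a product of unit spheres. Its gradient there has components $2\xi_{ij}(f_{ij}-S_j)/\ell_j$, so at time $n$ its norm is at most $K\sqrt{D_n}$.

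Cover the compact level set $\{\Phi=\Phi^\infty\}$ by finitely many neighborhoods on which the inequality holds, and take the largest exponent. For all large $n$,

$$|\Phi^\infty-\Phi^n|^\theta\le K\sqrt{D_n}.$$

Since $\theta\ge1/2$, combining this with (5) gives $T_n^\theta\le K\sqrt{R_n}$.

**Step 4: The drift is summable.** For large $n$, concavity of $t^{1-\theta}$ gives

$$\frac{\sqrt{R_n}}n=\frac{T_n-T_{n+1}}{\sqrt{R_n}}\le K\,\frac{T_n-T_{n+1}}{T_n^\theta}\le\frac K{1-\theta}\big(T_n^{1-\theta}-T_{n+1}^{1-\theta}\big).$$

Thus $\sum_n\sqrt{D_n}/n<\infty$. The drift (2) is at most $K\sqrt{D_n}/n$ in absolute value. Together with Step 2, this shows that $\mathbf x^n$ converges. ■

**Corollary 1** *Let $M=N$, and let an agent have a length order. Label the meanings and signals so that $p_1\ge\cdots\ge p_N$ and $\ell_1\le\cdots\le\ell_N$. If*

$$\frac{p_k}{p_j}<1+\frac{\ell_j}{\ell_k}\qquad\text{for all }k<j,$$

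*then the agent converges to an optimal lexicon with positive probability. If one of these inequalities is strictly reversed, that probability is 0.*

*Proof:* A bijection $\sigma$ is an equilibrium exactly when $p_{\sigma(b)}/p_{\sigma(a)}\le1+\ell_a/\ell_b$ for all $a\ne b$. It is stable when all these inequalities are strict. The displayed condition makes the identity stable, and Theorem 1c applies.

Suppose instead that the inequality is strictly reversed for some $k<j$, and let $\sigma$ be any bijection. By counting, there are signals $a\le j$ and $b\ge k$ with $\sigma(a)\ge j$ and $\sigma(b)\le k$. They are distinct, and

$$\frac{p_{\sigma(b)}}{p_{\sigma(a)}}\ge\frac{p_k}{p_j}>1+\frac{\ell_j}{\ell_k}\ge1+\frac{\ell_a}{\ell_b}.$$

So $\sigma$ is not an equilibrium, and Theorem 1a applies. ■

With unit lengths, a lexicon giving $k_i$ signals to meaning $i$ has $\Phi=\sum_ip_i(1+\frac12+\cdots+\frac1{k_i})$. The D'Hondt rule is known to maximize this sum (Brill, Laslier, & Skowron, 2018). The next theorem shows that learning reaches the maximum.

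**Theorem 3** *Let an agent have the uniform order, and let its partner have any length order. Suppose the $M+1$ largest quotients $p_i/k$, with $1\le i\le N$ and $k\ge1$, are distinct. Let $d_i$ of the $M$ largest belong to meaning $i$.*

*a) Almost surely, the agent converges to a lexicon with exactly $d_i$ signals for each meaning $i$. Every such lexicon is stable and has positive probability.*

*b) In particular, if $M=N$ and the $p_i$ are distinct with $p_{\max}<2p_{\min}$, the limit is almost surely optimal. If $M=N$ and $p_{\max}>2p_{\min}$, it is almost surely not optimal, even when quotients tie.*

*Proof:* By Theorems 1 and 2, the agent converges to a separated equilibrium. Let $k_i$ count its unambiguous signals with meaning $i$. Under the uniform order, $\pi_j(A)=1/(|A|+1)$.

**Step 1: No signal is ambiguous.** Otherwise, let $j$ be an ambiguous signal with the largest $S_j$, and consider any meaning $i$. If an ambiguous signal $l$ has weight on $i$, separation gives

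$$p_i/(k_i+1)=f_{il}=S_l\le S_j.$$

If no ambiguous signal has weight on $i$, then $p_i/(k_i+1)=f_{ij}\le S_j$.

Since $\sum_ik_i<M$, some meaning has $k_i<d_i$. Hence $S_j$ is at least the $M$th largest quotient. But $S_j=p_i/(k_i+1)$ for every $i$ in the support of $j$, and there are at least two such meanings. This contradicts the hypothesis.

**Step 2: The counts are $d_i$.** For a lexicon, the equilibrium condition says that

$$\frac{p_i}{k_i}\ge\frac{p_{i'}}{k_{i'}+1}\qquad\text{for all } i' \text{ and all } i \text{ with } k_i\ge1.$$

This holds exactly when the $M$ quotients $p_i/k$ with $k\le k_i$ are the $M$ largest, that is, when $k_i=d_i$ for all $i$. The inequalities are then strict, and Theorem 1c completes part a).

**Step 3: Part b).** In the first case, the $N$ largest quotients are the $p_i$ themselves, and the next is strictly smaller. So every $d_i=1$. The second case is Corollary 1 with equal lengths. ■

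Some hypothesis on ties is needed in part a). With one signal and two equiprobable meanings, (1) describes a Pólya urn, whose limit is ambiguous. The equiprobable $N\times N$ game can nevertheless be treated directly.

**Corollary 2** *Let $M=N$, and let both agents have uniform orders and equiprobable meanings. Then each almost surely converges to an optimal lexicon. If the initial counts $c_{ij}^0$ of one agent do not depend on $i$, the two lexicons coincide with probability $1/N!$.*

*Proof:* Each limit is a separated equilibrium. Suppose two signals have weight on meaning $i$. One of them is unambiguous, so the other, say $j$, has $S_j=f_{ij}\le1/(2N)$.

The columns other than $j$ have total weight $N-1$. Some meaning $i'$ therefore has $\sum_{k\ne j}x_{i'k}<1$, and

$$f_{i'j}\ge\frac1N\Big(1-\frac12\sum_{k\ne j}x_{i'k}\Big)>\frac1{2N}.$$

This contradicts equilibrium. So the $N$ columns have disjoint supports, and the limit is a bijection.

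Only signals pass between the agents. Permuting the meaning labels of the agent with unbiased initial counts therefore preserves the law of the joint process. Given the other agent's limit, all $N!$ bijections are equally likely. ■

Sharing rules outside the generalized weighted Shapley family can destroy pure equilibria (Gopalakrishnan, Marden, & Wierman, 2014). The last theorem exhibits this in the game among signals and also excludes mixed limits of the joint process.

**Theorem 4** *Let $M=N\ge3$. Suppose that, under an agent's order distribution, each signal $j$ has a unique rival $r(j)$ maximizing $\pi_{jk}$ over $k\ne j$, and that $r(r(j))\ne j$ for all $j$. Then there is a nonempty open set of vectors $p$ for which the following hold almost surely, for every partner and all initial counts.*

*a) The agent does not converge to a lexicon.*

*b) The pair $(\mathbf x^n,\hat{\mathbf x}^n)$ does not converge. If the partner has a length order, then $\mathbf x^n$ itself does not converge.*

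*Proof:* **Step 1: No lexicon is an equilibrium.** First evaluate the payoffs at the boundary vector $p^*=(q,\ldots,q,0)$, where $q=1/(N-1)$. Consider any lexicon.

A signal with meaning $N$ earns 0 and would earn more elsewhere. So suppose all $N$ signals use the first $N-1$ meanings. Two of them share a meaning, and one of these earns at most $q/2$. If one of the first $N-1$ meanings has no signal, moving there would earn $q$.

In the remaining case, exactly two signals $j,k$ share a meaning, and every other signal is alone. By hypothesis, after exchanging $j$ and $k$ if necessary, $r(j)\ne k$. Moving $j$ to the meaning of $r(j)$ raises its payoff from $q\pi_{jk}$ to $q\pi_{j\,r(j)}$.

Each of the finitely many lexicons thus violates the equilibrium condition strictly. The same is true for all positive $p$ near $p^*$.

**Step 2: No limit is possible.** Removing finitely many hyperplanes leaves a nonempty open set of such $p$ on which the agent is generic. Part a) follows from Theorem 1a. Joint convergence is excluded by Theorem 1b, and the last statement follows from Theorem 2. ■

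For the cyclic example in the text, with indices modulo $N$,

$$\pi_{j,\,j+d}=\frac{1-\varepsilon}2+\varepsilon\Big(1-\frac dN\Big),\qquad 1\le d\le N-1.$$

Hence $r(j)=j+1$, and Theorem 4 applies for every $\varepsilon\in(0,1)$.
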